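# Spelling Out the Unseen: Vocabulary Extrapolation to a Nearly Quadratic Horizon under an Unknown Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

From the word frequencies in $n$ tokens, one can predict the vocabulary size of samples of up to about $n\log n$ tokens, and no further. We show that the *spelling* of the words can raise this horizon to nearly $n^2$. Suppose the tokens are drawn independently from an unknown probabilistic context-free grammar with $s$ categories, $M$ morphemes and mean word length at most $\ell$. The grammar may be ambiguous, and the words are not segmented. We give a polynomial-time estimator that predicts the vocabulary size of $m$ tokens within $\varepsilon m$, using $(\sqrt m+M)\cdot\mathrm{poly}(s,\ell,\log(mM),1/\varepsilon)$ tokens. It also estimates the probabilities of individual unseen words, and it tolerates sources that are only close to such a grammar. Estimators that use frequencies alone remain limited to $n\log n$, even for finite-state grammars of polylogarithmic size. Under the noisy XOR hardness hypothesis, no polynomial-time estimator improves the exponent 2. The polynomial factor is large, and the results are theoretical.

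## 1 Introduction

The number of distinct words in a corpus depends on the length of the corpus. To compare corpora, or to anticipate what a larger corpus will contain, this number has to be extrapolated. Bhat and Sproat (2009) gave a consistent nonparametric estimator of vocabulary size in the regime of a *Large Number of Rare Events* (LNRE), and applied it to English, Hindi and Malayalam. Their derivation discards the words themselves and keeps the *profile*: the number of types seen once, twice, and so on. The limit of this approach is now known. From $n$ tokens, the vocabulary size of $m$ tokens can be predicted with error $o(m)$ exactly when $m=o(n\log n)$ (Orlitsky et al., 2016).

This limit treats words as arbitrary labels. Words, especially in a language such as Malayalam, are built from reusable parts, and most unseen words are new combinations of parts already seen. We ask how much this helps an estimator that knows neither the parts nor the rules that combine them.

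We assume that tokens are independent and come from an unknown probabilistic context-free grammar. This includes finite-state morphology. To summarize the answer, suppose that the number of categories and the mean word length are polylogarithmic in $n$, and that there are at most $n^{1-\beta}$ morphemes for a fixed $\beta\in(0,1)$. Errors are measured as a fraction of $m$.

1. A polynomial-time estimator is consistent up to $m=n^2/\mathrm{polylog}\,n$ (Theorem 1). This is our main result. If every word has probability at least $1/m$, the estimator lists the whole vocabulary with $o(m)$ mistakes, although the sample may contain only a vanishing fraction of it.
2. Every estimator based on the profile fails once $m$ exceeds a constant times $n\log n$ (Theorem 2). The gain therefore comes from the spelling.
3. Under the noisy XOR hypothesis, the exponent 2 is optimal in polynomial time (Theorem 3). With unlimited computation there is no horizon at all (Proposition 1).

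## 2 Previous Work

The related work falls into three groups.

1. *Estimators of the unseen.* Good and Toulmin (1956) extrapolate to twice the sample size. Orlitsky et al. (2016) established the $n\log n$ horizon, and the rates were sharpened by Polyanskiy and Wu (2019) and Eriksson (2026). Counting a vocabulary whose probabilities are all at least $1/k$, within a small constant times $k$, takes $\Theta(k/\log k)$ tokens (Valiant and Valiant, 2011; Wu and Yang, 2019). One can do better by assuming a power-law tail (Favaro and Naulet, 2023) or an oracle for approximate word probabilities (Eden et al., 2021). We assume neither.

2. *Learning probabilistic grammars.* Small automata can be learned from few examples if time is unlimited (Abe and Warmuth, 1992), but efficient learning is as hard as learning noisy parities (Kearns et al., 1994). Efficient algorithms impose conditions such as determinism with distinguishable states (Clark and Thollard, 2004), unambiguity with distinguishable categories (Clark, 2006), or well-conditioned parameters (Hsu et al., 2012). We impose no such condition. In exchange, we estimate probabilities only down to the scale $1/m$.

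3. *Low-rank estimation.* This is the closest work mathematically. A low-rank distribution on $N\times N$ pairs can be learned from about $N$ observations (Huang et al., 2018; Jain and Orlitsky, 2020). A low-rank $N\times N\times N$ array can be approximately completed in polynomial time from about $N^{3/2}$ entries (Barak and Moitra, 2016). Both numbers are the square root of the number of cells, and in both problems the coordinates of each observation are given. A word has no given coordinates. It has a variable number of parts, unknown boundaries, and possibly exponentially many parses.

The main new step, in Sections 3.2–3.4, reduces an arbitrary grammar to a single three-way array whose indices are found from the sample. Recombining observed fragments is an old idea (Harris, 1954; Andreas, 2020), and our reduction shows how far it provably reaches. The relaxation in Section 3.5 adapts the method of Coja-Oghlan et al. (2007) and Barak and Moitra (2016) to unequal dimensions. The fitting criterion in Section 3.6 is a variant of the $\rho$-estimator (Baraud and Birgé, 2018).

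## 3 An Estimator of Vocabulary Size from Spelling

We observe independent tokens from a distribution $P$ on nonempty strings. Let $V_t$ be the number of distinct words among $t$ tokens. Our target is

$$v_t=\mathbb E V_t=t-\sum_w\psi_t(P(w)),\qquad \psi_t(x)=tx-1+(1-x)^t. \tag{1}$$

Changing one token changes $V_t$ by at most one, so the Efron–Stein inequality gives $\mathbb E|V_t-v_t|\le\sqrt t$. An estimate of $v_t$ therefore also predicts $V_t$. Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.1 A Grammatical Formulation

**Definition 1.** *A grammar has a set of categories with a start category $S$, and a set of nonempty strings called morphemes. Each category $A$ has a probability distribution $\pi$ on rules of the forms $A\to BB'$ and $A\to z$, where $B,B'$ are categories and $z$ is a morpheme. The derivation from $S$ must terminate almost surely. We write $\mathcal G(s,\ell,M)$ for the word distributions generated by grammars with at most $s$ categories, at most $M$ morphemes, and mean word length at most $\ell$.*

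We call a grammar *finite-state* if, in each binary rule $A\to BB'$, the category $B$ rewrites only to morphemes.

A *context* is a pair of strings $c=(u,u')$, and $c[z]$ denotes $uzu'$. Each node of a derivation tree has a *yield* $z$ and a context $c$ such that $c[z]$ is the whole word. We use the usual inside and outside weights (Lari and Young, 1990). The inside weight $I_A(z)$ is the probability that $A$ derives $z$. The outside weight $O_A(c)$ is the total weight of partial derivations of $uAu'$ from $S$. Then $O_A(c)I_A(z)$ is the probability that the tree has a node with category $A$, context $c$ and yield $z$. A tree has fewer than twice as many nodes as its word has letters, so

$$\sum_{A,z}I_A(z)\le s,\qquad \sum_{A,c}O_A(c)\le 2\ell. \tag{2}$$

Fix integers $s,\ell,M,m\ge2$ and $\varepsilon\in(0,1/4]$. We assume that $P$ is within total variation distance $\gamma$ of some $p\in\mathcal G(s,\ell,M)$. The estimator does not know $\gamma$. Set

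$$\eta=(\varepsilon/14)^2,\qquad L=\lceil \ell/\eta\rceil,\qquad K=2(s+2\ell)/\eta,\qquad \Gamma=(s+1)K^3,$$

$$n_1=\left\lceil\frac{M+2L^5\Gamma\sqrt m}{\eta}\right\rceil,\qquad N=3L^3n_1,\qquad n_2=\left\lceil C_0\Gamma^3L^{21}\eta^{-4}n_1\log^8N\right\rceil, \tag{3}$$

where $C_0$ is a sufficiently large absolute constant. A first sample of $n_1$ tokens will supply candidate words. A second sample of $n_2$ tokens will determine their weights.

### 3.2 Pieces and Splices

The *pieces* of a word $w$ are the nonempty strings $z$ and the contexts $c$ that occur in some factorization $w=c[z]$. Call a word *short* if its length is at most $L$.

For a piece $\xi$, let $\#(\xi)$ be the number of short tokens in the first sample that have $\xi$ as a piece, and let $f(\xi)=\#(\xi)/n_1$. For the empty string $\varnothing$ and the empty context $\square=(\varnothing,\varnothing)$, we instead set $f=1$. A string or context is *seen* if $f>0$. Thus a word counts as seen even if it has occurred only inside a longer short word. Substrings of seen strings are seen, and

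$$\sum_z f(z)\le L^2,\qquad \sum_c f(c)\le L^2. \tag{4}$$

**Definition 2.** *Let $\sigma=(c,x,y)$ consist of a seen context and two seen strings, with $c[xy]$ short. Its weight is $\mu(\sigma)=f(c)f(x)f(y)$. We call $\sigma$ a splice of the word $c[xy]$ if either*

*(i) $c=\square$, $y=\varnothing$, and $x$ is nonempty; or*

*(ii) $x$ and $y$ are nonempty, $xy$ is not seen, and $\mu(\sigma)\ge n_1^{-2}$.*

A seen word has exactly one splice, of type (i). An unseen word can have only splices of type (ii). Every splice has weight at least $n_1^{-2}$. Let $\mu(w)$ be the total weight of the splices of $w$. By (4), $\sum_w\mu(w)\le L^6$.

### 3.3 Most Words Are Typical

Call a word $w$ *typical* if it is short, every morpheme that is a substring of $w$ is seen, and all pieces $z,c$ of $w$ satisfy

$$\sum_A I_A(z)\le K\max\{f(z),1/n_1\},\qquad \sum_A O_A(c)\le K\max\{f(c),1/n_1\}. \tag{5}$$

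Typicality is used only in the analysis. Let $\theta$ be the $p$-probability of the atypical words. It is a function of the first sample.

**Lemma 1.** $\mathbb E\theta\le3\eta+2\gamma$.

**Proof:** Draw one more token $W$ from $P$, and let $\#^+$ denote the counts among all $n_1+1$ tokens. If $W$ is short and has the piece $\xi$, then $\#^+(\xi)=\#(\xi)+1$. By exchangeability, for every $b\ge0$,

$$\Pr\big(W\text{ is short, has the piece }\xi,\text{ and }\#(\xi)+1\le b\big)=\frac{\mathbb E\big[\#^+(\xi)\mathbf 1\{\#^+(\xi)\le b\}\big]}{n_1+1}\le\frac b{n_1}. \tag{6}$$

Take $b=1$ and sum over the morphemes. The probability that $W$ is short and contains an unseen morpheme is at most $M/n_1\le\eta$.

If a string $z$ violates (5), then $\#(z)+1\le 2n_1\sum_AI_A(z)/K$. The analogous statement holds for contexts. Summing (6) and using (2), the probability that $W$ is short and violates (5) is at most $2(s+2\ell)/K=\eta$.

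Finally, Markov's inequality for $p$ gives $\Pr(|W|>L)\le\eta+\gamma$. Hence the expected $P$-probability of the atypical words is at most $3\eta+\gamma$. Passing from $P$ to $p$ adds at most $\gamma$. ∎

### 3.4 Word Probabilities Are Sums over Splices

Constituents are generated independently given their categories. A word of probability well above $n_1^{-2}$ should therefore not have two disjoint parts that are both too rare to appear in $n_1$ tokens. Its unseen constituents should form a single path down from the root. At the bottom of that path, the word divides into three seen pieces. We now make this precise, allowing for any amount of ambiguity.

For an array $T(c,x,y)$ indexed by a seen context and two seen strings, put

$$q_T(w)=\Gamma\sum_{\sigma\text{ a splice of }w}\mu(\sigma)T(\sigma). \tag{7}$$

Define

$$o_A(c)=\min\Big\{1,\frac{O_A(c)}{Kf(c)}\Big\},\qquad i_A(z)=\min\Big\{1,\frac{I_A(z)}{Kf(z)}\Big\},$$

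so that $i_A(\varnothing)=0$. Define $T^*$ by

$$\Gamma T^*(c,x,y)=K\,i_S(x)\mathbf 1\{y=\varnothing\}+K^3\sum_{A,B,B'}\pi(A\to BB')\,o_A(c)\,i_B(x)\,i_{B'}(y). \tag{8}$$

The coefficients on the right sum to at most $K+sK^3\le\Gamma$. Thus $T^*$ is a convex combination of product arrays whose three factors take values in $[0,1]$. Write $r=q_{T^*}$, and note that $r(w)\le\Gamma\mu(w)$.

**Lemma 2.** *For every word, $0\le r(w)\le p(w)$. For every typical word,*

$$p(w)-r(w)\le\delta:=2L^3K^3/n_1^2 .$$

**Proof:** If $w$ is seen, then $r(w)=\min\{Kf(w),p(w)\}$. By (5), this equals $p(w)$ when $w$ is typical.

Now let $w$ be unseen. Call a binary node of a derivation tree a *pivot* if its context and the yields of its two children form a splice of type (ii). The yield of a pivot is unseen.

A tree has at most one pivot. Indeed, consider a pivot with splice $(c,x,y)$. Any node strictly below it has a yield inside $x$ or $y$, and that yield is seen. Any node disjoint from it has a yield inside one of the two strings of the seen context $c$, and that yield is also seen. So two pivots can be neither nested nor disjoint.

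It follows that

$$\sum_{(c,x,y)\text{ a splice of }w}\ \sum_{A,B,B'}O_A(c)\,\pi(A\to BB')\,I_B(x)\,I_{B'}(y) \tag{9}$$

is the probability that the tree yields $w$ and has a pivot. In particular, it is at most $p(w)$. By (7) and (8), $r(w)$ is at most (9). If $w$ is typical, the truncations in $o_A$ and $i_A$ have no effect, and $r(w)$ equals (9).

It remains to bound the probability of trees that yield a typical unseen $w$ and have no pivot. In such a tree, take a lowest node whose yield is unseen. This node is binary, because all morphemes in $w$ are seen. Its children have seen yields $x$ and $y$. Let $c$ be its context. Since the node is not a pivot, one of two cases holds.

- The context $c$ is unseen. There are at most $L^2$ positions for the node. By (5), each contributes probability at most $\sum_AO_A(c)I_A(xy)\le K^2/n_1^2$.
- The context is seen, but $f(c)f(x)f(y)<n_1^{-2}$. There are at most $L^3$ positions for the node and its children. By (5) and $\pi\le1$, each contributes probability at most $K^3f(c)f(x)f(y)\le K^3/n_1^2$.

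The total is at most $\delta$. ∎

### 3.5 A Tractable Family of Arrays

To fit $T^*$ efficiently, we enlarge the convex hull of the product arrays. Write $T_c$ for the vector $T(c,\cdot,\cdot)$, indexed by pairs of seen strings. Let $\mathcal T$ be the set of arrays $T$ for which some symmetric matrix $R$ satisfies

$$R\succeq T_cT_c^{\top}\ \text{ for all }c,\qquad R_{(x,y),(x,y)}\le1,\qquad R_{(x,y),(x',y')}=R_{(x,y'),(x',y)}. \tag{10}$$

By Schur complements, these are semidefinite constraints on $(T,R)$. Thus $\mathcal T$ is convex and compact, and its arrays have entries in $[-1,1]$. It contains each product array $a(c)b(x)b'(y)$ with factors in $[0,1]$: take $R=(b\otimes b')(b\otimes b')^\top$. In particular, $T^*\in\mathcal T$.

The next lemma shows that $\mathcal T$ is too small to fit random signs. We use the following consequence of the main theorem of Tropp (2016). If $X_i$ are independent centered random matrices with at most $N^2$ rows and columns, and $\|X_i\|\le b$, then

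$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\log^2N\,\Big(\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|+\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|+b^2\Big). \tag{11}$$

Here $\|\cdot\|$ is the spectral norm.

**Lemma 3.** *Let $\mathcal B$ be a product of a set of contexts and two sets of strings, of sizes at most $N_1,N_2,N_3$. Suppose $1\le N_j\le N$ and $N_1N_2N_3\le N^2$. Let $\sigma_1,\dots,\sigma_n$ be independent, with $n\ge N$. Suppose each equals any given element of $\mathcal B$ with probability at most $\Lambda/(N_1N_2N_3)$, where $\Lambda\ge1$. If $\zeta_i$ are independent uniform signs, independent of the $\sigma_i$, then*

$$\mathbb E\sup_{T\in\mathcal T}\Big|\sum_{i:\sigma_i\in\mathcal B}\zeta_iT(\sigma_i)\Big|\le C\log N\,\sqrt{n\Lambda N}.$$

**Proof:** Restrict $T$ and $R$ to $\mathcal B$, which preserves (10). Terms with $\sigma_i\notin\mathcal B$ are understood to be zero. Write $\sigma_i=(c_i,x_i,y_i)$, and let $E_{a,b}$ be the matrix with a single 1, in row $a$ and column $b$.

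Apply Cauchy–Schwarz over the contexts, and then the three conditions in (10):

$$\Big(\sum_i\zeta_iT(\sigma_i)\Big)^2\le N_1\sum_{i,j:\,c_i=c_j}\zeta_i\zeta_jR_{(x_i,y_i),(x_j,y_j)}\le N_1\big(n+\langle R,G\rangle\big),$$

where

$$G=\sum_{i\ne j:\,c_i=c_j}\zeta_i\zeta_jE_{(x_i,y_j),(x_j,y_i)}.$$

Since $R$ is positive semidefinite with trace at most $N_2N_3$,

$$\sup_{T\in\mathcal T}\Big(\sum_i\zeta_iT(\sigma_i)\Big)^2\le nN+N_1N_2N_3\|G\|. \tag{12}$$

Let $\rho=n\Lambda/(N_1N_2N_3)$. This bounds the expected number of observations in each cell, and $\rho N\ge1$. We will show that $\mathbb E\|G\|\le C\rho N\log^2N$. With (12), this proves the lemma.

For a set $J\subseteq\{1,\dots,n\}$, let $G_J$ be the part of $G$ with $i\in J$ and $j\notin J$. Then $G$ is four times the average of $G_J$ over all $J$, so it suffices to treat a fixed $J$. After a permutation of columns,

$$G_J=\sum_{i\in J}\zeta_iE_{x_i,y_i}\otimes H_{c_i},\qquad H_c=\sum_{j\notin J:\,c_j=c}\zeta_jE_{y_j,x_j}.$$

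Conditionally on the matrices $H_c$, the summands are independent and centered. Hence (11) gives

$$\mathbb E\|G_J\|^2\le C\log^2N\ \mathbb E\Big[\rho N_3\Big\|\sum_cH_cH_c^\top\Big\|+\rho N_2\Big\|\sum_cH_c^\top H_c\Big\|+\max_c\|H_c\|^2\Big]. \tag{13}$$

The three norm expressions are the squared norms of the matrices obtained by placing the $H_c$ side by side, one above another, and along a block diagonal. Each of these matrices is a sum of independent signed matrix units. By (11) again, the three expectations are at most $C\log^2N$ times, respectively,

$$\rho(N_3+N_1N_2)+1,\qquad \rho(N_2+N_1N_3)+1,\qquad \rho(N_2+N_3)+1.$$

Substitute these bounds in (13), and use $N_j\le N$, $N_1N_2N_3\le N^2$ and $\rho N\ge1$. We obtain $\mathbb E\|G_J\|^2\le C\rho^2N^2\log^4N$, as required. ∎

### 3.6 A Consistent Estimator

#### 3.6.1 Construction

The candidate words are

$$D=\{w:\mu(w)\ge\eta/(m\Gamma)\},\qquad\text{so that}\qquad |D|\le L^6\Gamma m/\eta .$$

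In the second sample, replace every word outside $D$ by a symbol $\bot$. Call the resulting tokens $W_1,\dots,W_{n_2}$. Let $\mathcal Q$ be the set of probability distributions on $D\cup\{\bot\}$ that agree on $D$ with $q_T$ for some $T\in\mathcal T$. This set is convex and compact.

Put $a(w)=\eta\mu(w)/L^6$ for $w\in D$, and $a(\bot)=\eta$. Then $\sum_wa(w)\le2\eta$. For $q,q'\in\mathcal Q$, define

$$g_{q,q'}(w)=\frac{q'(w)-q(w)}{q'(w)+q(w)+a(w)},\qquad F(q,q')=\frac1{n_2}\sum_{i=1}^{n_2}g_{q,q'}(W_i).$$

The score $F(q,q')$ measures how strongly the data favor $q'$ over $q$. We choose $\hat q\in\mathcal Q$ such that

$$F(\hat q,q')\le\eta\quad\text{for all }q'\in\mathcal Q. \tag{14}$$

Set $\hat q(w)=0$ for words outside $D$. Our estimator of vocabulary size is

$$\hat V_t=t-\sum_{w\in D}\psi_t(\hat q(w)). \tag{15}$$

A solution of (14) exists and can be found in polynomial time. The function $F$ is antisymmetric and is convex in its first argument. Moreover,

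$$\Big|\frac{\partial g_{q,q'}(w)}{\partial q(w)}\Big|=\frac{2q'(w)+a(w)}{(q(w)+q'(w)+a(w))^2}\le\frac1{a(w)}, \tag{16}$$

so its gradients are polynomially bounded. Run projected online gradient descent on $\mathcal Q$, using the loss $F(\cdot,q_j)$ at the $j$th iterate $q_j$. After $J$ steps, its average regret is at most $C/\sqrt J$ times the product of the diameter and the gradient bound (Zinkevich, 2003). Since $F(q_j,q_j)=0$, polynomially many steps give

$$\frac1J\sum_jF(q_j,q')=\frac1J\sum_j\big(F(q_j,q_j)-F(q',q_j)\big)\le\eta\quad\text{for all }q'\in\mathcal Q.$$

By convexity, the average of the iterates satisfies (14).

Each projection is a semidefinite program of polynomial size, because there are $O(n_1L^2)$ seen pieces. Its feasible set is polynomially bounded. Taking $R$ to be half the identity and $T$ a small positive constant gives a strictly feasible point with inverse-polynomial slack. The ellipsoid method therefore computes the projections to the required precision in polynomial time (Grötschel et al., 1988).

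#### 3.6.2 Consistency

We write $x_+=\max\{x,0\}$.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $s,\ell,M,m\ge2$ be integers and $0<\varepsilon\le1/4$. Suppose $P$ is within total variation distance $\gamma$ of a member of $\mathcal G(s,\ell,M)$. Given these parameters other than $\gamma$, and*

$$n\ge(\sqrt m+M)\Big(\frac{s\ell\log(mM)}{\varepsilon}\Big)^{C_1} \tag{17}$$

*independent tokens from $P$, the estimator runs in time polynomial in the length of its input and satisfies*

$$\mathbb E\sum_w\Big(|\hat q(w)-P(w)|-\frac\varepsilon m\Big)_+\le\varepsilon+11\sqrt\gamma, \tag{18}$$

$$\mathbb E\max_{1\le t\le m}\frac{|\hat V_t-v_t|}{t}\le3\varepsilon+11\sqrt\gamma . \tag{19}$$

*The sum in (18) is over all words, seen or unseen.*

**Proof:** For large enough $C_1$, condition (17) implies $n\ge n_1+n_2$. The running time was established above.

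*Step 1: the model contains a good approximation.* By Lemma 2, $r$ is nonnegative and has total mass at most one. So $\mathcal Q$ contains the distribution $q^*$ that equals $r$ on $D$.

By (3), $\delta\le\eta^2/(L^6\Gamma m)$. Hence $\delta|D|\le\eta$ and $\delta\le\eta/m$. A typical word outside $D$ has $p(w)\le\Gamma\mu(w)+\delta\le2\eta/m$. Lemma 2 now gives

$$\sum_{w\in D}\big(p(w)-r(w)\big)\le\eta+\theta,\qquad \sum_w\Big(p(w)-r(w)\mathbf 1_D(w)-\frac{2\eta}m\Big)_+\le\eta+\theta. \tag{20}$$

Given the first sample, the law of $W_i$ is therefore within total variation distance $\gamma+\eta+\theta$ of $q^*$. Couple the $W_i$ optimally with independent draws $W_i^*$ from $q^*$. Let $\Delta$ be the fraction of indices at which they differ. By Lemma 1,

$$\mathbb E\Delta\le4\eta+3\gamma. \tag{21}$$

*Step 2: the scores converge uniformly.* Condition on the first sample, and put

$$U=\sup_{q\in\mathcal Q}\Big(\sum_wq^*(w)g_{q,q^*}(w)-\frac1{n_2}\sum_ig_{q,q^*}(W_i^*)\Big).$$

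In this step and the next, sums over $w$ run over $D\cup\{\bot\}$. For $w\in D$, let $h_T(w)=q_T(w)/(\Gamma\mu(w))$. This is the average of $T$ over the splices of $w$, with weights $\mu(\sigma)/\mu(w)$. By (16), $g_{q,q^*}(w)$ is a Lipschitz function of $h_T(w)\ge0$, with constant $\Gamma L^6/\eta$.

Apply symmetrization, and then the contraction principle for Rademacher averages (Ledoux and Talagrand, 1991). The tokens equal to $\bot$ contribute at most $2/\sqrt{n_2}$, since they share one value of $g$ and $|g|\le1$. Thus

$$\mathbb EU\le\frac2{\sqrt{n_2}}+\frac{C\Gamma L^6}{\eta n_2}\,\mathbb E\sup_{T\in\mathcal T}\Big|\sum_{i:W_i^*\in D}\zeta_ih_T(W_i^*)\Big|. \tag{22}$$

For each $W_i^*\in D$, draw a splice $\sigma_i$ of $W_i^*$ with probability proportional to its weight. By Jensen's inequality, replacing $h_T(W_i^*)$ by $T(\sigma_i)$ can only increase the right side of (22). Since $q^*(w)\le\Gamma\mu(w)$ on $D$, we have $\Pr(\sigma_i=\sigma)\le\Gamma\mu(\sigma)$.

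Divide the triples into blocks according to the intervals $(2^{-j-1},2^{-j}]$ containing $f(c)$, $f(x)$ and $f(y)$. There are at most $C\log^3N$ blocks. By (4), the block with indices $j_1,j_2,j_3$ has sides of size at most

$$N_b=2^{j_b+1}L^2\le N,\qquad b=1,2,3.$$

If the block contains a splice, then $2^{j_1+j_2+j_3}\le n_1^2$, so $N_1N_2N_3\le8L^6n_1^2\le N^2$. Each of its cells has probability at most $8\Gamma L^6/(N_1N_2N_3)$. Lemma 3 applies with $\Lambda=8\Gamma L^6$. Summing over the blocks and using (3),

$$\mathbb EU\le\frac2{\sqrt{n_2}}+\frac{C\Gamma L^6\log^4N}{\eta}\sqrt{\frac{\Gamma L^9n_1}{n_2}}\le\eta. \tag{23}$$

*Step 3: the fitted distribution is close to $q^*$.* For $q\in\mathcal Q$ we have $\sum_w(q^*(w)-q(w))=0$. Together with Cauchy–Schwarz, this gives

$$\sum_w\Big(q^*+\frac a2\Big)g_{q,q^*}=\frac12\sum_w\frac{(q^*-q)^2}{q^*+q+a}\ge\frac18\|q-q^*\|_1^2 .$$

The terms containing $a/2$ on the left contribute at most $\eta$. Take $q=\hat q$. By the definitions of $U$ and $\Delta$, and by (14),

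$$\tfrac18\|\hat q-q^*\|_1^2\le\eta+U+2\Delta+F(\hat q,q^*)\le2\eta+U+2\Delta .$$

Equations (21) and (23) imply

$$\mathbb E\|\hat q-q^*\|_1\le\sqrt{88\eta+48\gamma}\le10\sqrt\eta+7\sqrt\gamma. \tag{24}$$

*Step 4: conclusion.* Since $2\eta\le\varepsilon$, the second inequality in (20) shows that the sum in (18) is at most

$$\|P-p\|_1+\|\hat q-q^*\|_1+\eta+\theta.$$

By Lemma 1 and (24), its expectation is at most $14\sqrt\eta+11\sqrt\gamma$. This is (18).

On $[0,1]$ we have $0\le\psi_t'(x)\le t\min\{1,tx\}$. Therefore, for $x,y\in[0,1]$ and $t\le m$,

$$\frac{|\psi_t(x)-\psi_t(y)|}t\le\Big(|x-y|-\frac\varepsilon m\Big)_++\varepsilon(x+y).$$

Put $x=\hat q(w)$ and $y=P(w)$, and sum over words. With (1), (15) and (18), this proves (19). ∎

### 3.7 Uniform Consistency and the Whole Vocabulary

The estimator needs only upper bounds on the parameters of the grammar, and these can be chosen from the sample size.

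**Corollary 1.** *For each $\beta\in(0,1)$ there are $c>0$ and a polynomial-time estimator, given only the sample, with the following property. Uniformly over $P\in\mathcal G(n^c,n^c,n^{1-\beta})$,*

$$\mathbb E\max_{1\le t\le n^{2-\beta}}\frac{|\hat V_t-v_t|}{t}=O(n^{-c}).$$

**Proof:** Let $c=\beta/(8C_1)$. Use Theorem 1 with $s=\ell=1/\varepsilon=\lceil n^c\rceil$, $M=\lceil n^{1-\beta}\rceil$ and $m=\lceil n^{2-\beta}\rceil$. The right side of (17) is $O(n^{1-\beta/8}\log^{C_1}n)$, which is less than $n$ for large $n$. ∎

In the LNRE formulation of Bhat and Sproat (2009), all word probabilities have the same order $1/k$, and the goal is the size of the entire vocabulary $\Omega$. With a grammar, we can estimate the set $\Omega$ itself.

**Corollary 2.** *Suppose $P\in\mathcal G(s,\ell,M)$ and every word in its support $\Omega$ has probability at least $1/k$, where $k\ge2$ is an integer. Run the estimator with $m=k$ and $n$ as in (17), and let $\hat\Omega=\{w:\hat q(w)>1/(2k)\}$. Then the symmetric difference satisfies*

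$$\mathbb E|\hat\Omega\,\triangle\,\Omega|\le4\varepsilon k .$$

**Proof:** Each word in the symmetric difference has $|\hat q(w)-P(w)|\ge1/(2k)$. It therefore contributes at least $1/(4k)$ to the sum in (18). ∎

## 4 Limits of Extrapolation

### 4.1 Estimators Based on the Profile

One might suspect that a small grammar restricts word frequencies so much that the profile alone would suffice. The next theorem rules this out. Its proof is the moment-matching method (Valiant and Valiant, 2011; Wu and Yang, 2019), with hard distributions that small grammars can generate.

**Theorem 2.** *There is a constant $C$ such that the following holds for all large $n$ and all $m\ge Cn\log n$. For every estimator $\hat V$ based on the profile of $n$ tokens, there is a finite-state grammar with two morphemes, at most $C\log^2m$ categories and word length at most $C\log m$ for which*

$$\mathbb E|\hat V-v_m|\ge m/50.$$

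**Proof:** Let $J=\lceil2\log n\rceil$, $\kappa=1/(50J)$ and $y_*=n/(100m)$. For large $C$ we have $y_*\le\kappa$. Put $y_i=y_*+\kappa(1+i^2)$ for $0\le i\le J$. All these points lie in $(0,0.06J]$.

The Lagrange coefficients for extrapolating from the points $y_i$ to $y_*$ are

$$b_i=\prod_{j\ne i}\frac{1+j^2}{j^2-i^2}.$$

The denominator has absolute value $(J!)^2$ for $i=0$, and $(J+i)!(J-i)!/2\ge(J!)^2/2$ otherwise. Also $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$. Hence $|b_i|\le8/(1+i^2)$ and $\sum_i|b_i|\le17$.

Consider the signed measure with mass $1$ at $y_*$ and mass $-b_i$ at $y_i$. It annihilates all polynomials of degree at most $J$. Normalize its positive and negative parts to probability measures $Q_0$ and $Q_1$. They have the same first $J$ moments, $Q_0(\{y_*\})\ge1/9$, and $Q_1$ is supported on $[\kappa,\infty)$.

For $Q\in\{Q_0,Q_1\}$, build a random vocabulary as follows. For each atom $y$, independently create a Poisson number of words of *rate* $y$, with mean $2nQ(\{y\})/y$. Let $Y$ be the sum of all the rates, and give a word of rate $y$ the probability $y/Y$. By Chebyshev's inequality, $Y/(2n)\to1$ in probability. Likewise, the total probability of the words of rate $y_*$ differs from $Q(\{y_*\})$ by $o(1)$ in probability. With probability tending to one, we therefore have the following.

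- Under $Q_0$, each word of rate $y_*$ has probability at most $1/(100m)$, and these words have total probability at least $1/9-o(1)$. Hence $v_m\ge0.1m$.
- Under $Q_1$, there are at most $Y/\kappa\le150nJ$ words. Hence $v_m\le0.01m$ if $C$ is large.

Now give each word a Poisson number of tokens with mean equal to its rate. The numbers of types seen $j=1,2,\dots$ times are independent Poisson variables with means $2n\int e^{-y}y^{j-1}/j!\,dQ(y)$. The total variation distance between the two laws of the profile is at most the sum of the absolute differences of these means. Expanding $e^{-y}$ and using the matching moments, this is at most

$$2n\sum_{i>J}\frac{(0.12J)^i}{i!}\le2n\sum_{i>J}e^{-i}\le\frac2n .$$

There are at least $n$ tokens with probability tending to one. In that case, choosing $n$ of them at random gives an independent sample from the word distribution. Its profile can be generated from the Poisson profile alone. Thus the profiles of $n$ tokens under $Q_0$ and $Q_1$ are at total variation distance $o(1)$. Averaged over the two constructions, $\hat V$ misses $v_m$ by at least $0.045m$ with probability at least $1/2-o(1)$.

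It remains to spell the words, which changes neither the profile nor $v_m$. The expected number of words is at most $200m$, so there are at most $m^2$ with probability tending to one. If there are $k$ words of a given rate, spell them by a fixed-length binary prefix identifying that rate, followed by the first $k$ binary strings of length $\lceil2\log_2m\rceil$. A finite-state grammar generates these $k$ strings uniformly with $O(\log m)$ categories. It only has to record the current position and whether the bits written so far agree with those of $k-1$. There are at most $J+2$ rates, so $O(\log^2m)$ categories suffice, with the morphemes 0 and 1.

Some grammar of this form therefore has expected error at least $(0.0225-o(1))m$. ∎

### 4.2 Estimators That Run in Polynomial Time

In the noisy $d$-XOR problem on $N$ variables, we observe independent pairs $(H,b)$, where $H$ is a uniform $d$-element subset of $\{1,\dots,N\}$. In the *null* case, $b$ is a uniform bit. In the *planted* case, there is a hidden uniform vector $\xi\in\{0,1\}^N$, and $b$ is $\sum_{i\in H}\xi_i\bmod2$, flipped with probability $1/10$.

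**Noisy XOR hypothesis.** *For every fixed $d\ge3$, no randomized algorithm running in time polynomial in $N$ can, from $N^{d/2-1}$ pairs, identify the case with probability at least $2/3$ in both cases for all large $N$.*

This is an unproved assumption of the kind introduced by Feige (2002) and Alekhnovich (2003). Known polynomial-time methods need about $N^{d/2}$ pairs, and Feldman et al. (2015) prove corresponding lower bounds for statistical algorithms. Our reduction follows the encoding of parities by automata in Kearns et al. (1994). Barak and Moitra (2016) identify the analogous barrier for tensors.

**Theorem 3.** *Assume the noisy XOR hypothesis, and fix $\beta\in(0,1/2)$ and $C_2>0$. No estimator running in time polynomial in $m,s,\ell,M$ can use only $m^{1/2-\beta}(s\ell M)^{C_2}$ tokens and achieve $\mathbb E|\hat V-v_m|\le m/100$ for all parameter values and all finite-state grammars in $\mathcal G(s,\ell,M)$.*

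**Proof:** Choose $d\ge3$ with $\beta d\ge C_2+2$. Fix $d$ disjoint blocks of $\lfloor N/d\rfloor$ variables, and let $m=\lfloor N/d\rfloor^d$. Keep the pairs in which $H$ has one variable in each block. With probability tending to one, a constant fraction of the pairs is kept. Turn each into a word by writing fixed-length binary codes of its variables in block order, followed by $b$.

In the planted case, these words come from the following finite-state grammar. For $1\le j\le d$ and $a\in\{0,1\}$, the category $B_{j,a}$ emits the code of a uniform variable $i$ of block $j$ with $\xi_i=a$. The category $A_{j,a}$ records that $j$ codes have been written, with parity $a$. The start category is $A_{0,0}$. The rule

$$A_{j-1,a}\to B_{j,a'}\,A_{j,a\oplus a'}$$

has probability equal to the fraction of block $j$ on which $\xi_i=a'$. Finally, $A_{d,a}$ emits $a$ with probability $0.9$ and the other bit with probability $0.1$. Replacing these last two probabilities by $1/2$ gives the null case. In both cases we may take $s=4d+2$, $M=N+2$ and $\ell=O(d\log N)$.

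The null vocabulary has $2m$ equally likely words. The planted vocabulary has $m$ words of probability $0.9/m$ and $m$ words of probability $0.1/m$. Thus $v_m/m$ tends, respectively, to

$$2-2e^{-1/2}>0.786\qquad\text{and}\qquad 2-e^{-0.9}-e^{-0.1}<0.689 .$$

By Markov's inequality, the supposed estimator is within $0.04m$ with probability at least $3/4$, so it identifies the case. It runs in time polynomial in $N$, and the number of tokens it needs is

$$O\big(N^{d/2-\beta d}(N\log N)^{C_2}\big)=o(N^{d/2-1}).$$

This contradicts the hypothesis. ∎

### 4.3 Estimators with Unlimited Time

A standard covering argument confirms that the obstacle in Theorem 3 is computational.

**Proposition 1.** *If $P\in\mathcal G(s,\ell,M)$ and running time is unrestricted, then $O\big((sM+s^3)\varepsilon^{-2}\log(s\ell M/\varepsilon)\big)$ tokens suffice to achieve $\mathbb E\sup_{t\ge1}|\hat V_t-v_t|/t=O(\varepsilon)$.*

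**Proof:** Collect the substrings of the words of length at most $\lceil\ell/\varepsilon\rceil$ among the first $\lceil M/\varepsilon\rceil$ tokens. Consider all grammars with $s$ categories and at most $M$ of these substrings as morphemes, whose rule probabilities are multiples of $1/\lceil\ell(s^2+M)/\varepsilon\rceil$. Allow the probabilities for a category to sum to less than one, and send all lost mass to $\bot$. The logarithm of the number of candidates is $Z=O((sM+s^3)\log(s\ell M/\varepsilon))$.

Delete the uncollected morphemes from the true grammar. By (6) and Markov's inequality, this loses expected mass at most $2\varepsilon$. Round the remaining rule probabilities down. This loses at most $\varepsilon/\ell$ per node, and so at most $2\varepsilon$ in all. Some candidate is thus within expected total variation distance $4\varepsilon$ of $P$.

From $n'$ further tokens, the minimum distance estimate selects a candidate whose expected distance is at most three times the best distance plus $O(\sqrt{Z/n'})$ (Devroye and Lugosi, 2001, Chapter 6). Take $n'=\lceil Z/\varepsilon^2\rceil$ and substitute the selected word probabilities in (1). Since $\psi_t$ is $t$-Lipschitz, the claim follows. ∎

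## 5 Results and Discussion

Table 1 collects the horizons.

| Estimator | Horizon from $n$ tokens | Source |
|---|---|---|
| Profile only, any running time | order $n\log n$ | Orlitsky et al. (2016); Theorem 2 |
| Spelling, polynomial time | $n^{2-o(1)}$ | Theorem 1; exponent optimal under the hypothesis of Theorem 3 |
| Spelling, any running time | unlimited | Proposition 1 |

Table 1: Horizons for independent tokens from grammars with polylogarithmically many categories, polylogarithmic mean word length, and at most $n^{1-\beta}$ morphemes.

- The estimator never identifies a morpheme, a category or a parse, and the grammar need not be identifiable. Lemma 2 requires only that each parse have at most one pivot. Different parses of the same word may have different pivots.
- The dependence on the number of morphemes is nearly linear, and it cannot be much smaller. Any distribution on $M$ strings is generated by a grammar with one category. For such distributions, the known lower bound for counting a vocabulary is already of order $M/\log M$.
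- Errors are measured as a fraction of the target sample size. They give small relative errors when $\varepsilon+\sqrt\gamma$ is small compared with the type–token ratio $v_t/t$.
- The polynomial in (3) has not been optimized, and it is far too large to give guarantees for existing corpora. We report no experiments. Independence of tokens is also an idealization of real text.

## 6 Conclusion

The $n\log n$ horizon is a consequence of treating words as arbitrary labels. When independent tokens come from a context-free grammar with few categories, short words and a morpheme inventory sufficiently smaller than the sample, their spelling extends the horizon to nearly $n^2$ in polynomial time. Under the noisy XOR hypothesis, this exponent is the best possible. It remains open whether an estimator with small overhead attains the same horizon, and how much of the gain is available in corpora of morphologically rich languages.
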